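# On Binscatter with a Plug-In Number of Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binscatter confidence band of Cattaneo, Crump, Farrell, and Feng (2024) is known to be valid for a fixed distribution and a nonrandom number of bins. We determine how far this guarantee extends. With the oracle IMSE-optimal number of bins, worst-case coverage tends to zero on every Hölder ball of order $\beta>1$. With the direct plug-in selector, the outcome depends on the pilot partition. For $1<\beta\le3$ and a nonrandom pilot of order $n^\kappa$ bins, $0<\kappa\le1/3$, coverage is uniformly asymptotically exact if $\kappa>\max\{1/(2\beta+1),\,3/(4\beta+7)\}$, and worst-case coverage tends to zero if $\kappa$ is below this threshold. For three derivatives the threshold is $3/19$. We also show that the selector is inconsistent at the recommended pilot rate. We assume i.i.d. data, a regular design, bounded controls, and six conditional error moments.

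## Introduction

A binned scatter plot requires a number of bins. Cattaneo, Crump, Farrell, and Feng (2024, CCFF hereafter) choose the number $J_{\mathtt{IMSE}}$ that minimizes the asymptotic integrated mean squared error (IMSE) of the binned means. They then obtain a robust bias-corrected confidence band by fitting a linear spline on the same bins. In applications, $J_{\mathtt{IMSE}}$ is replaced by a plug-in estimate $\widehat J$, computed on a pilot partition with $K$ bins.

Their coverage theorem holds the distribution fixed and treats the number of bins as nonrandom. We ask whether both restrictions can be removed. The answer is governed by the exponent

$$\kappa^*(\beta)=\max\Big\{\frac1{2\beta+1},\ \frac3{4\beta+7}\Big\},$$

where $\beta$ is the smoothness of the regression function. CCFF assume three derivatives, and $\kappa^*(3)=3/19$. Our results are under Assumption 1 below, with a nonrandom pilot $K\asymp n^\kappa$, $0<\kappa\le1/3$.

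We first give a lower bound. For every $\beta>1$ and $\kappa<\kappa^*(\beta)$, a fixed Hölder ball contains a sequence of functions along which every rule that uses $O_{\mathbb P}(J_{\mathtt{IMSE}}+n^\kappa)$ bins has coverage tending to zero. This includes the oracle rule, although $J_{\mathtt{IMSE}}$ diverges polynomially in the example.

The plug-in rule attains this bound for $1<\beta\le3$. When $\kappa>\kappa^*(\beta)$,

$$\widehat J^{\,3}\approx J_{\mathtt{IMSE}}^3+(\sqrt3-1)K^3 .$$

The second term is noise that the selector mistakes for slope. It makes the selector inconsistent when $K\asymp n^{1/3}$. It also puts a floor under $\widehat J$, and we prove that the resulting band has asymptotically exact coverage uniformly over the ball. No sample splitting or enlarged critical value is needed. In this range the feasible procedure is uniformly valid although its oracle version is not.

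Section 1 defines the procedure. Section 2 studies the selector, Section 3 gives the coverage results, and Section 4 explains the main argument. Section 5 concludes, and the Appendix contains all proofs.

### Related Literature

Robust bias correction is studied by Calonico, Cattaneo, and Farrell (2018). Bands for partitioning estimators with a nonrandom number of cells appear in Cattaneo, Farrell, and Feng (2020), CCFF, Cattaneo, Feng, and Shigida (2024), and Neumeyer, Rabe, and Trabs (2025).

Data-driven tuning is often handled by calibrating the critical value over all candidate values (Chernozhukov, Chetverikov, and Kato 2014; Armstrong and Kolesár 2018; Chen, Christensen, and Kankanala 2025). Neumann and Polzehl (1998) treat kernel bands with an automatic bandwidth. We know of no earlier coverage theorem for the unadjusted binscatter band at the plug-in choice.

Low (1997) and Genovese and Wasserman (2008) show that confidence sets cannot adapt to smoothness, and the exponent $1/(2\beta+1)$ is familiar from that literature. Closest to our lower bound, Armstrong and Kolesár (2020) show that pointwise-optimal bandwidths can perform poorly uniformly. The exponent $3/(4\beta+7)$ appears to be new. It comes from features that are easy to detect but contribute little to the IMSE. The upward bias of plug-in estimates of squared derivatives is classical (Hall and Marron 1987).

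Our proof uses the Stein equation for asymptotic independence of Pimentel (2022) and Tudor (2025), one-coordinate perturbations in the spirit of Chatterjee (2008), and the smooth maximum used by Chernozhukov, Chetverikov, and Kato (2013). From CCFF we borrow the coupling of the errors after sorting on the regressor.

## 1. Covariate-Adjusted Binscatter and the Plug-In Rule

The model and the parameter of interest are

$$y_i=\mu_0(x_i)+w_i'\gamma_0+\epsilon_i,\qquad \mathbb E[\epsilon_i|x_i,w_i]=0,\qquad \Upsilon_0(x)=\mu_0(x)+\mathbb E[w_i]'\gamma_0 .$$

The dimension $d\ge0$ of $w_i$ is fixed.

**Assumption 1.** The sample is i.i.d., and for a constant $L$:

1. $x_i$ has an $L$-Lipschitz density $f_X$ on $[0,1]$ with $1/L\le f_X\le L$.
2. $\|w_i\|\le L$, $\|\gamma_0\|\le L$, $\mathbb E[w_i|x_i=x]$ is $L$-Lipschitz, and $\lambda_{\min}(\mathbb V[w_i|x_i])\ge1/L$.
3. $\sigma^2(x)=\mathbb E[\epsilon_i^2|x_i=x]$ is $L$-Lipschitz, $\mathbb E[\epsilon_i^2|x_i,w_i]\ge1/L$, and $\mathbb E[\epsilon_i^6|x_i,w_i]\le L$.

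Relative to CCFF, we bound the controls, use six moments rather than four, and impose both moment bounds conditionally on $w_i$ as well as $x_i$.

Put $k=\lceil\beta\rceil-1$. The ball $\mathcal H(\beta,R)$ consists of the functions whose derivatives of orders $0,\dots,k$ are bounded by $R$ and whose $k$th derivative is $(\beta-k)$-Hölder with constant $R$. Let $\mathcal P_\beta$ be the set of distributions that satisfy Assumption 1 with $\mu_0\in\mathcal H(\beta,R)$.

**The band.** The $J$ bins have knots $\tau_0=x_{(1)}$ and $\tau_j=x_{(\lfloor nj/J\rfloor)}$. Let $b_J(x)$ be the vector of the $J+1$ hat functions on these knots, multiplied by $\sqrt J$. Regressing $y_i$ on $b_J(x_i)$ and $w_i$ gives $\widehat\mu_J$, $\widehat\gamma_J$, and residuals $\widehat\epsilon_i$. Set $\widehat\Upsilon_J(x)=\widehat\mu_J(x)+\bar w'\widehat\gamma_J$ and

$$\widehat Q=\frac1n\sum_i b_J(x_i)b_J(x_i)',\quad \widehat\Sigma=\frac1n\sum_i b_J(x_i)b_J(x_i)'\widehat\epsilon_i^2,\quad \widehat\Omega_J(x)=b_J(x)'\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1}b_J(x).$$

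Fix $\alpha\in(0,1)$. For an independent standard normal vector $N^\star$, let

$$\widehat Z_J(x)=b_J(x)'\widehat Q^{-1}\widehat\Sigma^{1/2}N^\star\big/\widehat\Omega_J(x)^{1/2},$$

and let $\mathfrak c_J$ be the $1-\alpha$ quantile of $\sup_x|\widehat Z_J(x)|$ given the data. The band covers on the event

$$\mathcal C_J=\Big\{|\widehat\Upsilon_J(x)-\Upsilon_0(x)|\le\mathfrak c_J\sqrt{\widehat\Omega_J(x)/n}\ \text{ for all }x\in[x_{(1)},x_{(n)}]\Big\}.$$

**The selector.** The oracle choice for the binned means is

$$J_{\mathtt{IMSE}}=\big\lceil(2n\mathscr B/\mathscr V)^{1/3}\big\rceil,\qquad \mathscr B=\frac1{12}\int_0^1\frac{\mu_0'(x)^2}{f_X(x)}\,dx,\qquad\mathscr V=\mathbb E[\epsilon_i^2].$$

The direct plug-in rule (CCFF, Section SA-4.2) estimates $\mu_0'$ by a fit of one order higher on the pilot partition. Following their main text, we take this fit to be the linear spline $\widehat\mu_K$. Suppose pilot bin $j$ contains $N_j$ observations, with regressor mean $\bar x_j$. Let $\widetilde\epsilon_i$ be the residuals from regressing $y_i$ on the pilot bin indicators and $w_i$. Then

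$$\widehat{\mathscr B}=\frac{K^2}n\sum_{j=1}^K\sum_{i\in\text{bin }j}\widehat\mu_K'(x_i)^2(x_i-\bar x_j)^2,\qquad \widehat{\mathscr V}=\frac1K\sum_{j=1}^K\frac1{N_j}\sum_{i\in\text{bin }j}\widetilde\epsilon_i^{\,2},$$

and $\widehat J=\lceil(2n\widehat{\mathscr B}/\widehat{\mathscr V})^{1/3}\rceil$. A number of bins equal to zero is read as one. Throughout, $K\asymp n^\kappa$ is nonrandom and $0<\kappa\le1/3$.

## 2. The Selected Number of Bins

**Theorem 1 (Plug-in Selector).** *Let $1<\beta\le3$ and $\kappa^*(\beta)<\kappa\le1/3$. Uniformly over $\mathcal P_\beta$,*

$$\frac{\widehat J^{\,3}}{J_{\mathtt{IMSE}}^3+(\sqrt3-1)K^3}\to_{\mathbb P}1 .$$

*If also $\kappa>4/15$, then $\sup_{\mathcal P_\beta}\max_J\mathbb P[\widehat J=J]\to0$.*

In this range, the selector is consistent at a fixed nonconstant $\mu_0$ exactly when $\kappa<1/3$. CCFF suggest a pilot of order $n^{1/3}$ and describe the plug-in constants as consistent. Theorem 1 corrects that statement. Even the ideal pilot $K=J_{\mathtt{IMSE}}$ gives $\widehat J/J_{\mathtt{IMSE}}\to_{\mathbb P}3^{1/6}\approx1.20$.

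The discrepancy is larger when the signal is weak. Cattaneo, Crump, Farrell, and Feng (2019) bound the pilot below by $(2n)^{1/3}$. With that pilot, a uniform regressor, no controls, and a linear $\mu_0$ explaining one percent of the variance, the limiting ratio is $(1+99(\sqrt3-1))^{1/3}\approx4.2$.

## 3. Coverage of the Confidence Band

### 3.1 A Lower Bound

**Theorem 2 (Failure of Coverage).** *Let $\beta>1$ and $0<\kappa<\kappa^*(\beta)$. Fix any $\gamma_0$ and any law of $(x_i,w_i,\epsilon_i)$ allowed by Assumption 1. There are exponents $0<\rho_0<\rho_1$, with $\rho_1>\kappa$, and functions $\mu_n\in\mathcal H(\beta,R)$ such that, under $\mu_0=\mu_n$,*

$$J_{\mathtt{IMSE}}\asymp n^{\rho_0}\qquad\text{and}\qquad\mathbb P\Big[\bigcup_{J\le n^{\rho_1}}\mathcal C_J\Big]\to0 .$$

*Hence $\mathbb P[\mathcal C_{\widetilde J}]\to0$ for every random $\widetilde J=O_{\mathbb P}(J_{\mathtt{IMSE}}+n^\kappa)$. Both $J_{\mathtt{IMSE}}$ and $\widehat J$ are such choices.*

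The example is a bump of width $h$ and height $h^\beta$, for which $J_{\mathtt{IMSE}}^3\asymp nh^{2\beta-1}$. When the bump spans many bins, the ratio of spline bias to standard error at $J=J_{\mathtt{IMSE}}$ is of order $J^{-1}h^{-3/2}$. It diverges when $h\ll J^{-2/3}$, that is, when $J\ll n^{3/(4\beta+7)}$. The IMSE averages the bias over the support, whereas the band must absorb its maximum. The functions vary with $n$, so the example is compatible with the fixed-distribution theorem of CCFF.

### 3.2 Attaining the Bound

**Theorem 3 (Feasible Uniform Coverage).** *Let $1<\beta\le3$ and $\kappa^*(\beta)<\kappa\le1/3$. Then*

$$\sup_{\mathcal P_\beta}\ \sup_{\mathcal A\subset\mathbb N}\ \Big|\mathbb P\big[\mathcal C_{\widehat J},\ \widehat J\in\mathcal A\big]-(1-\alpha)\,\mathbb P\big[\widehat J\in\mathcal A\big]\Big|\to0 .$$

*In particular, $\mathbb P[\mathcal C_{\widehat J}]\to1-\alpha$ uniformly over $\mathcal P_\beta$.*

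Thus coverage is also asymptotically independent of the number of bins reported. With three derivatives, any $\kappa\in(3/19,1/3)$ gives both a uniformly valid band and a selector that is consistent at each fixed nonconstant $\mu_0$.

**Remark 1 (Random pilots).** Fix a distribution in $\mathcal P_\beta$. Suppose the pilot is $\lceil\widehat c\,n^{1/3}\rceil$ with $\widehat c=c_0+O_{\mathbb P}(n^{-1/2})$ and $c_0>0$, as for a regular parametric rule of thumb. Consider the sample sizes for which $c_0n^{1/3}$ is at least $n^{-1/7}$ away from the integers, a set of density one. Along them the pilot equals $\lceil c_0n^{1/3}\rceil$ with probability approaching one, so Theorems 1 and 3 apply. We make no uniform claim for random pilots.

## 4. Theoretical Foundations

An interpolation inequality controls the bias. The harder issue is that $\widehat J$ and the band use the same outcomes. By Theorem 1, $\widehat J$ need not settle on any nonrandom value. Continuity in $J$ is also unavailable, because adding one bin moves the central knots by about half a bin.

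We write $\widehat J$ as a rounding of a statistic that is, up to a negligible error, quadratic in the errors. No single bin accounts for more than a vanishing share of its variance. We then solve Stein's equation in this statistic, with the coverage indicator of the selected band as test function.

That test function can oscillate on the standardized scale $K^{-1/2}$. However, its Lipschitz constant multiplies only a sum of third moments of single-observation effects, which is of smaller order. The remaining terms involve only supremum norms in that variable. Hence $\widehat J$ can be replaced by a draw that is independent of the errors given the design.

## 5. Conclusion

The IMSE criterion alone does not make the bias-corrected band uniformly valid on any Hölder ball of order $\beta>1$. For $1<\beta\le3$ we have found the sharp exponent of the additional floor that is needed, and shown that a sufficiently fine pilot supplies it. We have not treated the boundary $\kappa=\kappa^*(\beta)$, sharpness for $\beta>3$, higher-order splines, or clustered data.

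## Appendix

### SA-1. Setup and Notation

Constants may depend on $L,R,d,\alpha,\beta$ and the pilot sequence. The exponent $c>0$ may decrease from line to line, and $n$ is large. Unmarked norms are Euclidean or operator norms, and for matrices $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Design.** Sort the sample so that $x_1<\dots<x_n$. Write $\mu=(\mu_0(x_i))_i$, $\epsilon=(\epsilon_i)_i$, and $\sigma_i^2=\mathbb E[\epsilon_i^2|x_i,w_i]$. Decompose the matrix of controls as $W=H+V$, where $H$ has rows $\mathbb E[w_i|x_i]'$. Let $P_J$ project on the linear splines with $J$ bins, and let $M_J=I-P_J$. Define the event $\mathcal E$ by

$$\max_i\Big|F_X(x_i)-\frac in\Big|\le\frac{\log n}{\sqrt n},\qquad \max_k\Big\|\sum_{i\le k}\big(V_i',\ \sigma_i^2-\sigma^2(x_i)\big)\Big\|\le\sqrt n\log n,$$

$$\lambda_{\min}(V'V/n)\ge\frac1{2L},\qquad\|P_KV\|^2\le K\log n .$$

The Dvoretzky–Kiefer–Wolfowitz, Kolmogorov, Chebyshev, and Markov inequalities give $\mathbb P[\mathcal E]\to1$ uniformly.

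From now on we condition on a design $(x_i,w_i)_i$ in $\mathcal E$. The errors are then independent and centered. All bounds are uniform over these designs and over $\mathcal P_\beta$. In a bound $\lesssim_{\mathbb P}$ involving $J$, a single $O_{\mathbb P}(1)$ factor serves for all $J$.

Put $\|g\|_{\rm TV}=|g_n|+\sum_{i<n}|g_{i+1}-g_i|$, so that $\|g\|_\infty\le\|g\|_{\rm TV}$. Summation by parts gives

$$|g'z|\le\|g\|_{\rm TV}\max_k\Big|\sum_{i\le k}z_i\Big|.\tag{1}$$

**Cited results.**

- **(A)** (Sakhanenko 1985; see Shao 1995.) On an enriched space there are independent $Z_i\sim\mathsf N(0,\sigma_i^2)$ with $\mathbb E\max_k|\sum_{i\le k}(\epsilon_i-Z_i)|^6\lesssim\sum_i\mathbb E\epsilon_i^6$.
- **(B)** (Chernozhukov, Chetverikov, and Kato 2014, Corollary 2.1.) Let $Y<\infty$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\sup_z\mathbb P[|Y-z|\le\varepsilon]\le4\varepsilon(\mathbb EY+1)$.
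- **(C)** (Chen, Goldstein, and Shao 2011, Lemma 2.4.) Let $N\sim\mathsf N(0,1)$ and let $h$ be bounded and Lipschitz. The equation $f'(z)-zf(z)=h(z)-\mathbb Eh(N)$ has a solution $f=\mathsf Sh$, linear in $h$, with $\|f\|_\infty,\|f'\|_\infty\le4\|h\|_\infty$ and $\|f''\|_\infty\le2\|h'\|_\infty$.

**The band.** Define

$$\ell_{J,x}=\big(n^{-1}b_J(x)'\widehat Q^{-1}b_J(x_i)\big)_i,\qquad g_{J,x}=\frac{\ell_{J,x}}{(\sum_i\ell_{J,x,i}^2\sigma_i^2)^{1/2}},\qquad Y_J(\epsilon)=\sup_x|g_{J,x}'\epsilon| .$$

Let $\mathfrak q_J(\alpha)$ be the $1-\alpha$ quantile of $Y_J(Z)$, and let $T_J=(\widehat\Upsilon_J-\Upsilon_0)/(\widehat\Omega_J/n)^{1/2}$. Let $\omega$ be the modulus of continuity of $\mu_0'$, and put $e_J=\omega(1/J)/J$.

**The selector.** Let $P_0$ project on the pilot bin indicators, and let $\Pi$ project on these indicators together with $W$. Define

$$A=(I-P_0)P_K,\quad C=A'A,\quad G=(W'M_KW)^{-1}W'M_K,\quad B=AWG,$$

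$$u=(A-B)\mu,\quad t=A'u,\quad r=(I-\Pi)\mu,\quad S=\|u+(A-B)\epsilon\|^2 .$$

The fitted pilot spline is $P_K(I-WG)(\mu+\epsilon)$, so $\widehat{\mathscr B}=K^2S/n$. Put

$$s=\|u\|^2+\mathbb E[\epsilon'C\epsilon],\qquad v=\frac1n\Big(\sum_i\sigma_i^2+\|r\|^2\Big),\qquad\Psi=\frac{vS}{\widehat{\mathscr V}},$$

so that $\widehat J=\lceil(2K^2\Psi/v)^{1/3}\rceil$. The leading random part of $\Psi$ will be

$$U=\sum_i(\psi_i+\epsilon_iq_i),\qquad q_i=\sum_{k\ne i}C_{ik}\epsilon_k,\qquad\psi_i=2t_i\epsilon_i+\chi_i,$$

$$\chi_i=-2(B'u)_i\epsilon_i+C_{ii}(\epsilon_i^2-\sigma_i^2)-\frac s{nv}(\epsilon_i^2-\sigma_i^2+2r_i\epsilon_i).$$

The relevant scales are

$$\bar J=(n\|\mu_0'\|_{L^2}^2+K^3)^{1/3},\quad\theta=\sqrt{\bar J^3/n},\quad D=\bar J^3/K^2,\quad m=n/\bar J,$$

$$\varsigma^2=\mathbb V[U],\quad\Delta=\bar J^2/K^2,\quad\delta=\min\{1,\Delta/\varsigma\},\quad a=\theta\sqrt{\log n}/K^2 .$$

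Note that $K\le\bar J\lesssim n^{1/3}$, $\theta\lesssim1$, and $m\gtrsim n^{2/3}$.

### SA-2. Technical Lemmas

The first two lemmas hold for all $\beta>1$, uniformly over $1\le J\le n^{2/5}$.

**Lemma SA-1 (Partition and Weights).**

(a) *Each bin has length $\asymp1/J$ and contains $n/J+O(1)$ observations. The empirical distribution function of their relative positions in the bin is within $O(J\log n/\sqrt n)$ of one whose density lies in $[L^{-2},L^2]$ and equals $1+O(1/J)$.*

(b) *The eigenvalues of $\widehat Q$ are $\asymp1$, and $\|\widehat Q^{-1}\|_\infty\lesssim1$.*

(c) *$\|\ell_{J,x}\|^2\asymp J/n$, $\|\ell_{J,x}\|_1\lesssim1$, $\|\ell_{J,x}\|_{\rm TV}\lesssim J/n$, and $|\ell_{J,x}'\mu-\mu_0(x)|\lesssim e_J$.*

(d) *The columns of $M_JH$ have bounded TV norm, and the entries of $P_JV$ are $O(J\log n/\sqrt n)$. The smallest eigenvalues of $W'M_JW/n$ and $W'(I-P_0)W/n$ are $\gtrsim1$.*

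**Lemma SA-2 (Linearization).**

(a) *$\mathfrak c_J\sup_x(\widehat\Omega_J(x)/n)^{1/2}\lesssim_{\mathbb P}\sqrt{J\log n/n}$.*

(b) *Fix $c_1>0$. For some $c>0$, with probability approaching one, all $J\ge n^{c_1}$ with $e_J\le n^{-c_1}\sqrt{J/n}$ satisfy*

$$\Big|\sup_x|T_J(x)|-Y_J(\epsilon)\Big|\le n^{-c},\qquad|Y_J(\epsilon)-Y_J(Z)|\le n^{-c},$$

$$\mathfrak q_J(\alpha+1/n)-n^{-c}\le\mathfrak c_J\le\mathfrak q_J(\alpha-1/n)+n^{-c}.$$

The remaining lemmas assume $1<\beta\le3$ and $\kappa^*(\beta)<\kappa\le1/3$. In particular $\kappa>3/19>2/15$.

**Lemma SA-3 (Interpolation).** *$\omega(1/K)\le n^{-c}\theta$ and $\|\mu_0'\|_\infty\le n^{-c}\sqrt K\,\theta$.*

**Lemma SA-4 (Selector Expansion).** *We have $v=\mathscr V+o(1)$, $|\chi_i|\lesssim a(1+\epsilon_i^2)$, $K\lesssim\varsigma^2\lesssim D$, $\delta\gtrsim K^{-1/2}$, and*

$$s=\frac{n\mathscr B}{K^2}+\frac{\sqrt3-1}2K\mathscr V+o(D)\asymp D,\qquad\frac{\Psi-s}\varsigma=\frac U\varsigma+O_{\mathbb P}(n^{-c}\delta).$$

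Define $\xi_i=(\psi_i+\epsilon_iq_i)/\varsigma$ and $\zeta_i=(\psi_i+2\epsilon_iq_i)/\varsigma$. Put $\nu=(\|t\|_\infty+a)/\varsigma$ and $\mathcal L=\sum_i\mathbb E[|\xi_i|^3+|\zeta_i|^3]$.

**Lemma SA-5 (No Bin Dominates).** *$m\nu^2\le n^{-c}$, $\mathcal L\le n^{-c}\delta$, and $\mathbb E|\sum_i\xi_i\zeta_i-1|\to0$.*

Let $I_J$ be the interval of values of $(\Psi-s)/\varsigma$ for which $\widehat J=J$, and let $\pi_J=\mathbb P[N\in I_J]$. Let $\mathcal R$ be the set of values that $\widehat J$ takes for $\Psi\in[s/2,2s]$. By Lemma SA-4, each $J\in\mathcal R$ has $J\asymp\bar J$ and $|I_J|\asymp\Delta/\varsigma$. Since $s/\varsigma\gtrsim\sqrt D\to\infty$, we also have $\sum_{J\in\mathcal R}\pi_J\to1$.

Within a bin, $g_{J,x}$ traces an arc of a unit circle, of length at most $\pi$, for the inner product $\sum_i\sigma_i^2g_i\widetilde g_i$. Let $\mathcal G_J$ consist of $n$ equally spaced points on each arc, including the endpoints, and their negatives. Put $\lambda=\log^2n$ and $F_J(\epsilon)=\lambda^{-1}\log\sum_{g\in\mathcal G_J}e^{\lambda g'\epsilon}$. A linear function is a sinusoid along each arc and $|\mathcal G_J|\le n^2$, so

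$$(1-1/n)\,Y_J\le F_J\le Y_J+2/\log n.\tag{2}$$

For levels $l_J\in\mathbb R\cup\{\infty\}$, define $\phi_J=\min\{1,(1-\lambda(F_J-l_J))_+\}$.

**Lemma SA-6 (Decoupling).** *Uniformly over the levels and over $\mathcal A\subset\mathcal R$,*

$$\mathbb E\big[\mathbb 1(\widehat J\in\mathcal A)\,\phi_{\widehat J}(\epsilon)\big]=\sum_{J\in\mathcal A}\pi_J\,\mathbb E\phi_J(\epsilon)+o(1).$$

### SA-3. Proofs

#### Proof of Lemma SA-1

Part (a) follows from the first condition in $\mathcal E$ and the bounds on $f_X$.

The matrix $\widehat Q$ is a sum over bins of $2\times2$ blocks. Each block is $1+o(1)$ times the empirical second moment matrix of $(1-z,z)$, where $z$ is the relative position. By (a), the spectrum of $\widehat Q$ lies in a fixed interval $[c',C']\subset(0,\infty)$. Since $\widehat Q$ is tridiagonal, only powers $k\ge|j-l|$ contribute to entry $(j,l)$ of $\widehat Q^{-1}=C'^{-1}\sum_k(I-\widehat Q/C')^k$. The entries therefore decay geometrically, which proves (b).

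Next, $\|\ell_{J,x}\|^2=b_J(x)'\widehat Q^{-1}b_J(x)/n\asymp J/n$. The vector $\ell_{J,x}$ combines the sampled basis functions with coefficients of $\ell_1$ norm $O(\sqrt J/n)$. Each sampled basis function has $\ell_1$ norm $O(n/\sqrt J)$ and TV norm $O(\sqrt J)$. This gives the norm bounds in (c). The weights reproduce splines, so their approximation error is at most a constant times that of linear interpolation. This is $O(e_J)$ for $\mu_0$ and $O(1/J)$ for a Lipschitz function.

In particular, each column of $P_JH$ samples a linear spline within $O(1/J)$ of a Lipschitz function, so it has bounded variation. The bound on $P_JV$ follows from (1). For a unit vector $z$, (1) also gives

$$\|M_JWz\|^2\ge\|Vz\|^2-\|P_JVz\|^2+2(M_JHz)'Vz\ge\frac n{2L}-O(J^2\log^2n+\sqrt n\log n).$$

The same argument applies to $P_0$. ∎

#### Proof of Lemma SA-2

On each bin, $|g_{J,x}'Z|$ is bounded by the length of a bivariate standard normal vector. Hence $\mathbb P[Y_J(Z)>z]\le Je^{-z^2/2}$. The same holds for $\widehat Z_J$ given the data. Thus $\mathfrak c_J\lesssim\sqrt{\log n}$ and $\mathbb E\max_JY_J(Z)\lesssim\sqrt{\log n}$. By (A) and (1),

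$$|Y_J(\epsilon)-Y_J(Z)|\lesssim_{\mathbb P}n^{1/6}\sqrt{J/n}\le n^{-c}.$$

Consequently $\sup_x|\ell_{J,x}'\epsilon|\lesssim_{\mathbb P}\sqrt{J\log n/n}$.

The maximal partial sums of $\epsilon_i$ and of $\epsilon_i^2-\sigma_i^2$ are $O_{\mathbb P}(\sqrt n)$, and so is $V'\epsilon$. From $W'M_J\epsilon=V'\epsilon+(M_JH)'\epsilon-(P_JV)'P_J\epsilon$ and Lemma SA-1,

$$\|\widehat\gamma_J-\gamma_0\|\lesssim_{\mathbb P}e_J+n^{-1/2}+\frac{J\log n}{\sqrt n}\sqrt{\frac{J\log n}n}.\tag{3}$$

Therefore $\widehat\epsilon-\epsilon=M_J\mu-P_J\epsilon-M_JW(\widehat\gamma_J-\gamma_0)$ has supremum norm $\lesssim_{\mathbb P}e_J+\sqrt{J\log n/n}$.

Let $\bar\Sigma=n^{-1}\sum_ib_J(x_i)b_J(x_i)'\sigma_i^2$, whose eigenvalues are $\asymp1$. Products of two basis functions have TV norm $O(J)$. Applying (1) to the entries of these tridiagonal matrices gives

$$\|\widehat\Sigma-\bar\Sigma\|\lesssim_{\mathbb P}e_J+\sqrt{J\log n/n}+J/\sqrt n.\tag{4}$$

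Thus $\widehat\Omega_J\lesssim_{\mathbb P}J$, proving (a).

For (b), write

$$\widehat\Upsilon_J(x)-\Upsilon_0(x)=\ell_{J,x}'\epsilon+\big(\ell_{J,x}'\mu-\mu_0(x)\big)-(W'\ell_{J,x}-\bar w)'(\widehat\gamma_J-\gamma_0)+(\bar w-\mathbb Ew_i)'\gamma_0 .$$

The last term, which involves the population mean of $w_i$, is $O(\log n/\sqrt n)$ on $\mathcal E$. By (3), the last three terms together are $O_{\mathbb P}(n^{-c}\sqrt{J/n})$. By (4), $\widehat\Omega_J(x)/n=(1+O_{\mathbb P}(n^{-c}))\sum_i\ell_{J,x,i}^2\sigma_i^2$. This proves the claim about $T_J$.

Finally, replace $\widehat\Sigma$ by $\bar\Sigma$ throughout $\widehat Z_J$. The resulting process has the law of $(g_{J,x}'Z)_x$. By (4), the coordinates of $\widehat Q^{-1}(\widehat\Sigma^{1/2}-\bar\Sigma^{1/2})N^\star$ have standard deviations $O_{\mathbb P}(n^{-c})$ given the data. A Gaussian union bound shows that the two processes differ by at most $n^{-c}$ with conditional probability at least $1-1/n$. The quantile bounds follow. ∎

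#### Proof of Lemma SA-3

Recall that $\theta\ge\max\{\|\mu_0'\|_{L^2},\sqrt{K^3/n}\}$. If $\beta\le2$, then $\omega(1/K)/\theta\lesssim(nK^{-2\beta-1})^{1/2}\le n^{-c}$.

Let $2<\beta\le3$. On an interval of length $h$ containing $x$, the function $\mu_0'$ is within $O(h^{\beta-1})$ of its tangent at $x$. That tangent has $L^2$ norm at least $|\mu_0''(x)|h^{3/2}/\sqrt{12}$ on the interval. Hence

$$\|\mu_0''\|_\infty\lesssim\theta h^{-3/2}+h^{\beta-2}.$$

Choose $h\le1$ with $h\asymp(K^3/n)^{1/(2\beta-1)}$. The second term is then at most a constant times the first, and

$$\omega(1/K)/\theta\lesssim K^{-1}h^{-3/2}\asymp\big(n^3K^{-(4\beta+7)}\big)^{1/(4\beta-2)}\le n^{-c}.$$

In both cases, for $1/K\le h\le1$,

$$\|\mu_0'\|_\infty\le\theta h^{-1/2}+\omega(h)\le\theta h^{-1/2}+2hK\omega(1/K).$$

Take $h=n^{c'}/K$ with $c'>0$ small. ∎

#### Proof of Lemma SA-4

**Step 1: Preliminary bounds.** This step holds for all $\beta>1$ and $0<\kappa\le1/3$. By Lemma SA-1, $\|G\|\lesssim n^{-1/2}$ and the entries of $G$ are $O(1/n)$. Also

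$$\|AW\|\le\|M_KH\|+\|(I-P_0)H\|+\|P_KV\|\lesssim\sqrt{n\log n}/K .$$

So $B$ has rank at most $d$ and norm $O(\sqrt{\log n}/K)$. It follows that

$$S=\|u\|^2+2\epsilon'(A-B)'u+\epsilon'C\epsilon+O_{\mathbb P}(\sqrt{\log n}/K).\tag{5}$$

Since $B=BM_K$,

$$u=(I-P_0)\mu-(I-P_0)M_K\mu-BM_K\mu.\tag{6}$$

The vector $r$ is the residual from regressing $(I-P_0)\mu$ on $(I-P_0)W$, so $\|r\|_\infty\lesssim1/K$ by Lemma SA-1(d). Because $N_j=n/K+O(1)$ and $\mathbb E\|\Pi\epsilon\|^2\lesssim K$,

$$\widehat{\mathscr V}=v+\frac1n\sum_i(\epsilon_i^2-\sigma_i^2+2r_i\epsilon_i)+O_{\mathbb P}(K/n),\qquad v=\mathscr V+o(1).\tag{7}$$

**Step 2: Signal.** By Lemma SA-3, $\sqrt n\,e_K=o(\sqrt D)$, so the last two terms of (6) have norm $o(\sqrt D)$. On pilot bin $j$, $\mu_0$ is within $O(e_K)$ of an affine function with slope $\mu_0'(\tau_j)$. The bin has length $(1+o(1))/(Kf_X(\tau_j))$, and its relative positions have variance $1/12+o(1)$. Thus

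$$\|u\|=(1+o(1))\Big(\frac n{12K^3}\sum_j\frac{\mu_0'(\tau_j)^2}{f_X(\tau_j)^2}\Big)^{1/2}+o(\sqrt D).$$

The step function with values $\mu_0'(\tau_j)$, extended to $[0,1]$, is uniformly within $o(\theta)$ of $\mu_0'$. Hence $\|u\|^2=n\mathscr B/K^2+o(D)$.

**Step 3: Noise.** The coefficients $\vartheta$ of $P_K\epsilon$ in the basis $b_K$ satisfy $n\mathbb V[\vartheta]=\widehat Q^{-1}\bar\Sigma\widehat Q^{-1}$. Let $\Lambda=\operatorname{diag}(\sigma^2(\tau_j))$. On $\mathcal E$, (1) gives $\|\bar\Sigma-\Lambda\widehat Q\|_\infty\to0$. Hence $\|n\mathbb V[\vartheta]-\widehat Q^{-1}\Lambda\|_\infty\to0$.

The interior rows of $\widehat Q$ have nonzero entries $(1/6,2/3,1/6)+o(1)$. For $\log n\le j\le K-\log n$, multiplying the vector $(\sqrt3(\sqrt3-2)^{|j-l|})_l$ by $\widehat Q$ gives the $j$th unit vector, up to $o(1)$ in supremum norm. By Lemma SA-1(b), that vector is within $o(1)$ of column $j$ of $\widehat Q^{-1}$. Therefore

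$$n\mathbb V[\vartheta_j-\vartheta_{j-1}]=6(\sqrt3-1)\sigma^2(\tau_j)+o(1),$$

except in $O(\log n)$ bins, where this quantity is bounded. Bin $j$ contributes $(1+o(1))\,n(\vartheta_j-\vartheta_{j-1})^2/12$ to $\epsilon'C\epsilon$. Summing,

$$\mathbb E[\epsilon'C\epsilon]=\tfrac12(\sqrt3-1)K\mathscr V+o(K).$$

With Step 2, this proves the formula for $s$.

**Step 4: Fluctuations.** Since $0\preceq C\preceq P_K$,

$$|C_{ik}|\lesssim\frac Kn,\qquad\sum_kC_{ik}^2\lesssim\frac Kn,\qquad\mathbb Eq_i^4\lesssim\Big(\frac Kn\Big)^2.\tag{8}$$

Moreover $\|B'u\|_\infty\lesssim\|AW\|\|u\|/n\lesssim a$ and $K/n\le D/n\lesssim a$. This gives the bound on $\chi_i$. By orthogonality,

$$\varsigma^2=\sum_i\mathbb E\psi_i^2+2\sum_{i\ne k}C_{ik}^2\sigma_i^2\sigma_k^2\lesssim\|u\|^2+na^2+K\lesssim D.\tag{9}$$

Step 3 gives $\operatorname{tr}C\gtrsim K$, and $C$ has rank at most $K+1$. So $\operatorname{tr}C^2\gtrsim K$, while $\sum_iC_{ii}^2\lesssim K^2/n$. Hence $\varsigma^2\gtrsim K$. Also $\Delta/\varsigma\gtrsim\sqrt{\bar J}/K\ge K^{-1/2}$.

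Finally, (5), (7), and $DK/n\lesssim1/K$ give

$$\Psi-s=\frac v{\widehat{\mathscr V}}\Big[S-s-\frac sv(\widehat{\mathscr V}-v)\Big]=U+O_{\mathbb P}\Big(\frac\varsigma{\sqrt n}+\frac{\sqrt{\log n}}K\Big).$$

The remainder is $O_{\mathbb P}(n^{-c}\varsigma\delta)$, because $\delta\gtrsim n^{-1/6}$ and $\varsigma\delta=\min\{\varsigma,\Delta\}\gtrsim1$. ∎

#### Proof of Lemma SA-5

**Step 1: The share of one bin.** Let $\varsigma_j^2$ be the sum of $\mathbb E\psi_i^2$ over pilot bin $j$, so that $\sum_j\varsigma_j^2\le\varsigma^2$. The identity $2t_i\epsilon_i=\psi_i-\chi_i$ gives $t_i^2\lesssim\mathbb E\psi_i^2+a^2$.

The vector $t=P_K(I-P_0)u$ is affine on each pilot bin. By Lemma SA-1(a), its maximum there is at most a constant times its root mean square. Thus

$$\max_{i\in\text{bin }j}|t_i|\lesssim\sqrt{K/n}\,\varsigma_j+a.\tag{10}$$

Separately, (6) and $\|P_K\|_\infty\lesssim1$ give $\|t\|_\infty\lesssim\|u\|_\infty\lesssim\|\mu_0'\|_\infty/K$.

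Since $\kappa>2/15$, we have $ma^2/\varsigma^2\lesssim\bar J^2K^{-5}\log n\le n^{-c}$. The two bounds on $t$ and Lemma SA-3 yield

$$\frac{m\|t\|_\infty^2}{\varsigma^2}\lesssim\min\Big\{\frac K{\bar J}+n^{-c},\ n^{-c}\Big(\frac{\bar J}K\Big)^2\Big\}\lesssim n^{-c/3}.$$

This proves the first claim.

**Step 2: Third moments.** By (8) and (10),

$$\mathcal L\lesssim\varsigma^{-3}\sum_i\mathbb E\big[|\psi_i|^3+|\epsilon_iq_i|^3\big]\lesssim\sqrt{K/n}+na^3/\varsigma^3 .$$

The first term is $O(\delta K/\sqrt n)$. For the second,

$$\frac{na^3}{\varsigma^3}\lesssim nK^{-15/2}\log^{3/2}n\le n^{-c},\qquad\frac{na^3}{\varsigma^2\Delta}\lesssim\theta\bar JK^{-5}\log^{3/2}n\le n^{-c}.$$

So it is at most $n^{-c}\delta$, which proves the second claim.

**Step 3: Concentration.** We have

$$\varsigma^2\sum_i\xi_i\zeta_i=\sum_i\psi_i^2+3\sum_i\psi_i\epsilon_iq_i+2\sum_i\epsilon_i^2q_i^2,$$

with mean $\varsigma^2$ by (9). We show that each sum is within $o(\varsigma^2)$ of its mean in $L^1$. Let $C_\circ$ be $C$ with its diagonal removed. Then $\|C_\circ\|\le1$ and $\operatorname{tr}C_\circ^2\lesssim K$.

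For the first sum, the von Bahr–Esseen inequality and Step 2 give

$$\mathbb E\Big|\sum_i(\psi_i^2-\mathbb E\psi_i^2)\Big|^{3/2}\lesssim\sum_i\mathbb E|\psi_i|^3=o(\varsigma^3).$$

In the second sum, $\sum_i\mathbb E[\psi_i\epsilon_i]q_i$ has variance $O(\varsigma^2)$. The rest is a degenerate bilinear form with variance $\lesssim\sum_{i\ne k}C_{ik}^2\mathbb E[\psi_i^2\epsilon_i^2]\lesssim K\nu^2\varsigma^2\lesssim\varsigma^2$.

In the third sum, $\sum_i\sigma_i^2q_i^2=\epsilon'C_\circ\operatorname{diag}(\sigma_i^2)C_\circ\epsilon$ has variance $O(K)$. It remains to bound the second moment of $\sum_i(\epsilon_i^2-\sigma_i^2)q_i^2$. Its diagonal terms total $O(K^2/n)$. For $i\ne k$, write $q_i=\widetilde q_i+C_{ik}\epsilon_k$. Integrating $(\epsilon_k^2-\sigma_k^2)q_i^2$ over $\epsilon_k$ gives

$$2C_{ik}\widetilde q_i\,\mathbb E\epsilon_k^3+C_{ik}^2\mathbb V[\epsilon_k^2],$$

and symmetrically with $i$ and $k$ exchanged. By (8), the $(i,k)$ term is $O(C_{ik}^2K/n)$. These terms also total $O(K^2/n)$. ∎

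#### Proof of Lemma SA-6

**Step 1: Stein's equation.** Put $\bar U=U/\varsigma$ and define

$$k_J(z)=\min\{1,(\lambda/\delta)\operatorname{dist}(z,I_J^c)\},\qquad h(z,\epsilon)=\sum_{J\in\mathcal A}k_J(z)\phi_J(\epsilon).$$

The intervals $I_J$ are disjoint, so $0\le h\le1$ and $h$ is $(\lambda/\delta)$-Lipschitz in $z$. Let $f(\cdot,\epsilon)=\mathsf Sh(\cdot,\epsilon)$. For $N$ independent of $\epsilon$,

$$\mathbb Eh(\bar U,\epsilon)-\mathbb Eh(N,\epsilon)=\mathbb E\big[\partial_zf(\bar U,\epsilon)-\bar Uf(\bar U,\epsilon)\big].\tag{11}$$

Let $\epsilon^{(i)}$ be $\epsilon$ with coordinate $i$ set to zero. The variable $\bar U-\zeta_i$ does not involve $\epsilon_i$, and $\mathbb E[\xi_i|\epsilon^{(i)}]=0$. Since $\bar U=\sum_i\xi_i$, we obtain $\mathbb E[\bar Uf(\bar U,\epsilon)]=R_1+R_2$, where

$$R_1=\sum_i\mathbb E\,\xi_i\big[f(\bar U,\epsilon)-f(\bar U,\epsilon^{(i)})\big],\qquad R_2=\sum_i\mathbb E\,\xi_i\big[f(\bar U,\epsilon^{(i)})-f(\bar U-\zeta_i,\epsilon^{(i)})\big].$$

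**Step 2: Effect of one observation on the band.** Below, $g$ ranges over $\bigcup_{J\in\mathcal R}\mathcal G_J$. By Lemma SA-1(c),

$$\|g\|_{\rm TV}\lesssim m^{-1/2},\qquad\|g\|_1\lesssim m^{1/2},\qquad\|g\|_{3/2}\lesssim m^{1/6}.$$

Put $\eta_i=\lambda|\epsilon_i|\sup_g\|g\|_\infty$. Let $\varpi_g\propto e^{\lambda g'\epsilon}$ be probability weights on $\mathcal G_J$. Then

$$|\phi_J(\epsilon)-\phi_J(\epsilon^{(i)})|\le\Big|\log\sum_g\varpi_ge^{-\lambda g_i\epsilon_i}\Big|\le\min\Big\{\eta_i,\ 2\lambda|\epsilon_i|\sum_g\varpi_g|g_i|+\eta_i^4\Big\}.\tag{12}$$

The first bound in the minimum is immediate, and it implies the second when $\eta_i>1$. When $\eta_i\le1$, use Jensen's inequality from below and $e^z-1\le2|z|$ from above.

**Step 3: The term $R_1$.** For fixed $\epsilon$, apply (C) to the function $\sum_i\xi_i[h(\cdot,\epsilon)-h(\cdot,\epsilon^{(i)})]$. By linearity of $\mathsf S$ and (12),

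$$|R_1|\lesssim\lambda\,\mathbb E\sup_g\sum_i|g_i\epsilon_i\xi_i|+\sum_i\mathbb E|\xi_i|\eta_i^4 .$$

Recall that $|\xi_i|\lesssim\nu(1+\epsilon_i^2)+|\epsilon_iq_i|/\varsigma$. The last sum is therefore $O(\lambda^4n/m^2)=o(1)$.

For the first term, apply (1) and Doob's inequality to the centered variables $|\epsilon_i|^3-\mathbb E|\epsilon_i|^3$. This gives

$$\nu\,\mathbb E\sup_g\sum_i|g_i|(1+|\epsilon_i|^3)\lesssim\nu\big(\sqrt m+\sqrt{n/m}\big)\lesssim\nu\sqrt m\le n^{-c}.$$

By Hölder's inequality, (8), and the independence of $\epsilon_i$ and $q_i$,

$$\frac1\varsigma\,\mathbb E\sup_g\sum_i|g_i|\epsilon_i^2|q_i|\lesssim\frac{m^{1/6}}\varsigma\Big(\sum_i\mathbb E\epsilon_i^6\,\mathbb E|q_i|^3\Big)^{1/3}\lesssim\Big(\frac mn\Big)^{1/6}=\bar J^{-1/6}.$$

Hence $R_1\to0$.

**Step 4: The term $R_2$.** By (C) and (12), $|\partial_zf(z,\epsilon)-\partial_zf(z,\epsilon^{(i)})|\le4\eta_i$. A Taylor expansion in $z$ and Hölder's inequality give

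$$\Big|R_2-\mathbb E\Big[\partial_zf(\bar U,\epsilon)\sum_i\xi_i\zeta_i\Big]\Big|\lesssim\sum_i\mathbb E|\xi_i\zeta_i|\eta_i+\frac\lambda\delta\sum_i\mathbb E|\xi_i|\zeta_i^2\lesssim\lambda\mathcal L^{2/3}\frac{n^{1/3}}{\sqrt m}+\frac{\lambda\mathcal L}\delta .$$

This tends to zero by Lemma SA-5. Since $|\partial_zf|\le4$, the last claim of that lemma shows that (11) tends to zero. By Lemma SA-4 and the Lipschitz bound on $h$, we may replace $\bar U$ by $\bar\Psi=(\Psi-s)/\varsigma$:

$$\mathbb Eh(\bar\Psi,\epsilon)=\sum_{J\in\mathcal A}\mathbb Ek_J(N)\,\mathbb E\phi_J(\epsilon)+o(1).\tag{13}$$

**Step 5: Removing the smoothing.** The endpoints of the $I_J$, $J\in\mathcal R$, are $\gtrsim\delta$ apart, and $\delta\le1$. Their $(\delta/\lambda)$-neighborhoods therefore have total normal probability $O(1/\lambda)$. So $\sum_{J\in\mathcal R}(\pi_J-\mathbb Ek_J(N))\to0$, and each summand is nonnegative.

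Apply (13) with $\mathcal A=\mathcal R$ and infinite levels. It gives $\mathbb E[\mathbb 1(\widehat J\in\mathcal R)k_{\widehat J}(\bar\Psi)]\to1$. Thus $k_J$ can be replaced by the indicator of $I_J$ on both sides of (13), with an error that is $o(1)$ uniformly. ∎

#### Proof of Theorem 1

By Lemma SA-4, $\Psi/s\to_{\mathbb P}1$ and

$$2K^2s/v=2n\mathscr B/\mathscr V+(\sqrt3-1)K^3+o(\bar J^3).$$

Rounding is negligible because $\bar J\to\infty$. This proves the first claim and shows that $\mathbb P[\widehat J\in\mathcal R]\to1$. Lemma SA-6 with infinite levels gives

$$\max_J\mathbb P[\widehat J=J]\lesssim\Delta/\varsigma+o(1)\lesssim n^{2/3}K^{-5/2}+o(1),$$

which vanishes when $\kappa>4/15$. Integrating over the design completes the proof. ∎

#### Proof of Theorem 2

For $\eta\in\big(\frac2{4\beta+7},\frac1{2\beta+1}\big]$, define

$$h=n^{-\eta},\qquad\rho_0=\frac{1-(2\beta-1)\eta}3,\qquad\bar\rho=\frac{1-(2\beta-4)\eta}5 .$$

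The upper limit on $\eta$ gives $\rho_0>0$ and $\bar\rho\ge\eta$. The lower limit gives $\rho_0<\bar\rho$. At the two limits, $\bar\rho$ equals $3/(4\beta+7)$ and $1/(2\beta+1)$, so its supremum is $\kappa^*(\beta)<1/3$. Choose $\eta$ with $\bar\rho>\kappa$, and then choose $\rho_1\in(\max\{\rho_0,\kappa\},\bar\rho)$.

Let $\varphi$ be smooth, supported in $[-2,2]$, and equal to $z^2$ on $[-1,1]$. For a small constant $c_0>0$,

$$\mu_n(x)=c_0h^\beta\varphi\big((x-\tfrac12)/h\big)$$

belongs to $\mathcal H(\beta,R)$. Since $\|\mu_n'\|_{L^2}^2\asymp h^{2\beta-1}$, we have $J_{\mathtt{IMSE}}\asymp n^{\rho_0}$.

Take any $J\le n^{\rho_1}$. By Lemma SA-1(a), some bin meets $[\frac12-h,\frac12+h]$ in an interval of length $\gtrsim\min\{h,1/J\}\ge n^{-\bar\rho}$. On that interval $\widehat\Upsilon_J$ is affine, while $\Upsilon_0$ is a parabola with second derivative $2c_0h^{\beta-2}$. Whatever the outcomes,

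$$\sup_x|\widehat\Upsilon_J(x)-\Upsilon_0(x)|\gtrsim h^{\beta-2}n^{-2\bar\rho}=n^{(\bar\rho-1)/2}.$$

By Lemma SA-2(a), all these bands have half-width $O_{\mathbb P}(n^{(\rho_1-1)/2}\sqrt{\log n})$, which is of smaller order. With probability approaching one, none of them covers.

It remains to bound $\widehat J$. On a pilot bin, both the bin mean and the linear interpolant of $\mu_n$ differ from $\mu_n$ by at most its oscillation there. The squared oscillation is $\lesssim K^{-1}\int_{\rm bin}\mu_n'^2$. By (6),

$$\|u\|^2\lesssim\|(I-P_0)\mu\|^2+\|M_K\mu\|^2\lesssim n\|\mu_n'\|_{L^2}^2/K^2 .$$

The matrix $A-B$ has bounded norm and rank at most $K+1$, so $S\lesssim_{\mathbb P}\|u\|^2+K$. By (7), $\widehat{\mathscr V}\to_{\mathbb P}\mathscr V>0$. Therefore $\widehat J=O_{\mathbb P}(n^{\rho_0}+n^\kappa)$. ∎

#### Proof of Theorem 3

For $J\in\mathcal R$ we have $J\asymp\bar J\ge K$. Lemma SA-3 gives

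$$\sqrt{n/J}\,e_J\lesssim\omega(1/K)/\theta\le n^{-c},$$

so Lemma SA-2(b) applies throughout $\mathcal R$.

Let $\phi_J^\pm$ correspond to the levels $l_J^\pm=\mathfrak q_J(\alpha\mp1/n)\pm3/\log n$. By (2) and Lemma SA-2(b), with probability approaching one,

$$\phi_J^-(\epsilon)\le\mathbb 1(\mathcal C_J)\le\phi_J^+(\epsilon)\qquad\text{for all }J\in\mathcal R .$$

The same results show that $|F_J(\epsilon)-Y_J(Z)|\le3/\log n$ for all $J\in\mathcal R$, with probability approaching one. Since $\mathbb EY_J(Z)\lesssim\sqrt{\log n}$, (B) yields $\mathbb E\phi_J^\pm(\epsilon)=1-\alpha+o(1)$ uniformly over $\mathcal R$.

Lemma SA-6 and $\mathbb P[\widehat J\in\mathcal R]\to1$ now give

$$\mathbb P\big[\mathcal C_{\widehat J},\ \widehat J\in\mathcal A\big]=(1-\alpha)\sum_{J\in\mathcal A\cap\mathcal R}\pi_J+o(1).$$

With infinite levels, the same lemma shows that the sum equals $\mathbb P[\widehat J\in\mathcal A]+o(1)$. All errors are uniform over $\mathcal A$, $\mathcal P_\beta$, and designs in $\mathcal E$. Integrating over the design completes the proof. ∎
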